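# High-Precision Permutation Counting in Near-Linear Time for Binary Response Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation counting is an importance sampling method for Bayesian models with binary responses, in which every weight is the permanent of a structured matrix. Christensen (2024) showed that these permanents can be found in time polynomial in the sample size $n$. We give a deterministic algorithm which finds them to relative error $2^{-b}$ in $n(b+\log n)^{O(1)}$ bit operations. At fixed precision this is optimal up to logarithmic factors, and taking $b$ of order $n\log n$ recovers exact computation in polynomial time. When the matrix is described by $k$ blocks, as in bioassay, a second algorithm runs in time polynomial in $k$, $b$ and $\log n$. Both bounds extend to data containing $e$ interval censored observations, at the price of a factor $2^e e^{O(1)}$. The main idea is to write the permanent as an iterated polar derivative, and to keep the resulting real-rooted polynomials short by making their roots collide.

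**MSC2020 subject classifications:** Primary 62N01, 15A15; secondary 68W25.

**Keywords:** Bayesian nonparametrics, binary response data, interval censoring, permanents, importance sampling, real-rooted polynomials.

## 1 Introduction

In bioassay, sensitivity testing and current status studies, each observation reveals only on which side of a threshold a latent variable lies. Christensen (2024) showed that any exchangeable model for such data can be fitted by simulating from the prior and weighting each sample by a permanent. A single analysis may need hundreds of thousands of weights, so their cost limits the sample size.

Computing the permanent of a $(0,1)$-matrix is #P-complete in general (Valiant, 1979). Theorem 3.1 of Christensen (2024) gives a polynomial-time algorithm for the block rectangular matrices of binary response problems, and Christensen and Moen (2023) optimised its implementation. Direct dynamic programming takes $O(n^2)$ arithmetic operations, and Loots (2026) gives a recursion of the same order for a related count. We know of no faster published method, even at fixed precision. For arbitrary nonnegative matrices there are randomised approximation schemes (Jerrum et al., 2004), with recent running time $\widetilde O(n^3)$ at fixed accuracy (Chen et al., 2026).

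The scope of Christensen's theorem needs a comment. His definition of a complete block rectangular matrix admits every monotone matrix, in the sense of Diaconis et al. (2001), whose permanent is nonzero. Dyer et al. (2017) left the complexity of that class open, and a preprint of Liu and Meng (2026) proves it #P-complete. We therefore read the theorem as Christensen and Moen (2023) restate it, namely for the matrices which arise from binary responses. Our proofs use neither result.

In this paper, we reduce the cost of a weight with relative error $2^{-b}$ to $n(b+\log n)^{O(1)}$. For a matrix given by $k$ blocks we obtain $(k+b+\log n)^{O(1)}$, which is polylogarithmic in $n$ for fixed $k$ and $b$. We then treat all block rectangular matrices, and all interval censored data, with an exponential dependence only on the number of rows which reach neither end of the matrix. This makes partial progress on the interval censoring problem raised in Section 6 of Christensen (2024). A standard randomisation removes the approximation bias, so the importance sampler keeps its exact convergence.

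The key step replaces a real-rooted polynomial by one with few distinct roots. The closest earlier idea is due to Diakonikolas et al. (2016), who build on the moment matching of Daskalakis and Papadimitriou (2015). They prove that a Poisson binomial distribution is close in total variation to one with few distinct parameters. We need control of relative errors and a construction which runs in polylogarithmic time. Lemma 3.4 supplies this, and we apply it with the weight doubling familiar from streaming algorithms (Munro and Paterson, 1980).

Section 2 describes the model and shows that approximate weights suffice. Section 3 derives the algorithms and the main theorem. Section 4 extends the near-linear bound to misclassified responses, and Section 5 discusses limitations. Two longer proofs are given in the Supplementary Material at the end.

## 2 Construction

### 2.1 Model

Let $x_1,\dots,x_n$ be exchangeable real latent variables, with $n\ge2$. We observe that $x_i\in\mathcal B_i$ for known intervals $\mathcal B_i$. A binary response corresponds to a half-line, and an interval censored observation to a bounded interval. Write $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_n$.

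For an $m\times n$ matrix with $m\le n$, let
$$\operatorname{perm}(A)=\sum_\tau\prod_{i=1}^m a_{i,\tau(i)},$$
where $\tau$ runs over the injections from rows to columns. The *matching matrix* of $x$ has entries $a_{ij}=\mathbb 1\{x_{(j)}\in\mathcal B_i\}$, where $x_{(1)}\le\dots\le x_{(n)}$. Its permanent is the *permutation number* $w(x;\mathcal B)$.

### 2.2 Estimating the marginal likelihood

By exchangeability, $\mathbb E[w(x;\mathcal B)]=n!\,\mathbb P(x\in\mathcal B)$. Christensen (2024) therefore estimates the marginal likelihood by averaging $w/n!$ over prior samples, and uses the same weights for posterior means.

**Definition 2.1.** A *$b$-bit approximation* of $Z\ge0$ is a binary floating point number $Y$ with $|Y-Z|\le2^{-b}Z$. In particular, $Y=0$ if $Z=0$.

Running times count bit operations on a random access machine. The following is an instance of randomised truncation (Rhee and Glynn, 2015).

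**Proposition 2.1.** *Suppose that, for every $b\ge1$, a $b$-bit approximation of $w$ costs at most $c_1(b+c_2)^C$, where $c_2\ge0$ and $C$ is fixed. Then for every $b\ge1$ there is a random $\tilde w$ with mean $w$ and $|\tilde w-w|\le2^{-b}w$, formed from approximations of expected total cost $O(c_1(b+c_2)^C)$.*

*Proof.* Let $Y_s$ be a $(b+3+2s)$-bit approximation. Draw $N$ with $\mathbb P(N\ge s)=2^{-s}$, and set
$$\tilde w=Y_0+\sum_{s=1}^N2^s(Y_s-Y_{s-1}).$$
Since $|Y_s-Y_{s-1}|\le5\cdot4^{-s}2^{-b-3}w$, we have $|\tilde w-w|\le6\cdot2^{-b-3}w$. The mean telescopes to $w$. The expected cost is at most $\sum_s2^{-s}c_1(b+3+2s+c_2)^C$. □

With independent copies of $N$, these nonnegative weights leave the marginal likelihood estimator unbiased. By the law of large numbers, that estimator and the estimators of posterior means remain consistent.

## 3 Permutation numbers

### 3.1 Interval matrices

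**Definition 3.1.** An *interval matrix* is an $m\times n$ $(0,1)$-matrix, $m\le n$, in which the ones of each row are consecutive. A nonzero row is *interior* if it contains neither the first nor the last column. The matrix is *one-sided* if it has no interior rows.

A *block description* consists of the sizes $\alpha_1,\dots,\alpha_k$ of consecutive groups of columns, such that each row is a union of groups, together with the number of rows of each possible form. All these numbers are written in binary.

**Example.** Every matching matrix is an interval matrix, and only interval censored observations can give interior rows. A complete block rectangular matrix with parameters $\alpha,\beta,\gamma,m$ (Christensen, 2024, Definition 3.2) is an interval matrix with $k=\dim\alpha$ blocks. Its row $i$ is interior exactly when $m-\sum_r\gamma_r<i\le\sum_r\beta_r$. It therefore has
$$e=\max\Big\{0,\ \sum_r\beta_r+\sum_r\gamma_r-m\Big\}\tag{3.1}$$
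interior rows.

A zero row makes the permanent vanish, so we assume there are none. Appending $n-m$ rows of ones multiplies the permanent by $(n-m)!$. Factorials of integers up to $n$ can be approximated to $b$ bits in time $(b+\log n)^{O(1)}$, by Stirling's series for large arguments and directly for small ones. We may therefore work with square matrices.

### 3.2 A product of differential operators

It costs nothing to allow weights.

**Definition 3.2.** A *step matrix* with bound $W\ge1$ has entries $a_{ij}=u_i$ for $j\le\tau_i$ and $a_{ij}=v_i$ for $j>\tau_i$. Here $0\le\tau_i\le n$, and $u_i,v_i\in\{0,\dots,W\}$.

One-sided matrices are step matrices with $W=1$. The next proof uses the classical encoding of matchings by weighted paths (Flajolet, 1980).

**Lemma 3.1.** *Let $A$ be a square step matrix. One scan of its rows, sorted by $\tau_i$, gives integers $0\le D_0\le n$, $M\le2n$, $N_t\le n$ and rationals $\zeta_t\in\{0\}\cup[1/W,W]$ such that*
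$$\operatorname{perm}(A)=\frac{\prod_{u_i>0}u_i\prod_{u_i=0}v_i}{D_0!}\,\big(T_M\cdots T_1z^{D_0}\big)(0),\qquad T_t=N_t+(\zeta_t-z)\frac{\mathrm d}{\mathrm dz}.\tag{3.2}$$
*The numbers $D_t=\min\{D_{t-1},N_t-1\}$ satisfy $D_{t-1}\le N_t$ for all $t$.*

*Proof.* List the rows and columns on one line, with row $i$ between columns $\tau_i$ and $\tau_i+1$. In a perfect matching, say that an item *opens* if its partner comes later, and *closes* otherwise. Row $i$ contributes $v_i$ if it opens and $u_i$ if it closes.

Call a row *forced* if $u_i=0$, since it must open. Let $D_0$ be the number of unforced rows, and number the unforced rows and the columns together as $1,\dots,M$. Exactly $D_0$ of these items open. Put $\zeta_t=1$ for a column and $\zeta_t=v_i/u_i$ for row $i$.

Let $s_t$ be the number of forced rows before item $t$. Let $\kappa_t$ be the number of earlier items of the same kind as $t$, row or column, including forced rows. Put $N_t=D_0+s_t-\kappa_t$.

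Suppose that $j$ of the items $t,\dots,M$ open. Then $D_0-j+s_t$ earlier items have opened. The number still waiting for a partner of the same kind as $t$ is thus $D_0-j+s_t-\kappa_t=N_t-j$. After taking out the row factors in (3.2), item $t$ either closes, with weight $N_t-j$, or opens, with weight $\zeta_t$, and reduces $j$ by one. This is the rule
$$T_t\frac{z^j}{j!}=(N_t-j)\frac{z^j}{j!}+\zeta_t\frac{z^{j-1}}{(j-1)!},\tag{3.3}$$
where the last term is absent for $j=0$. An impossible choice of openers receives weight zero at its first closer with no available partner. Summing over paths from $D_0$ to $0$ proves (3.2).

If $t$ is the first numbered item of its kind, then $N_t\ge D_0\ge D_{t-1}$. Otherwise, let $t'$ be the previous one. Then $N_t\ge N_{t'}-1\ge D_{t'}\ge D_{t-1}$. □

**Example.** Take the $7\times7$ matrix in Figure 4 of Christensen (2024). Its rows are the intervals $[1,4]$, $[1,5]$, $[1,5]$, $[1,6]$, $[2,7]$, $[5,7]$ and $[6,7]$. Here $D_0=4$, and the pairs $(N_t,\zeta_t)$ are
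$$(4,1),(4,1),(3,1),(2,1),(4,0),(2,1),(3,0),(2,0),(2,1),(1,0),(1,1).$$
Applying (3.3) gives the permanent $222$.

Let $\mathcal P_t$ be the set of polynomials with nonnegative coefficients and degree at most $D_t$. By (3.3), $T_t$ maps $\mathcal P_{t-1}$ into $\mathcal P_t$. If some $N_t\le0$, the permanent is zero, so assume that all $N_t\ge1$. The linear functional
$$G_t(F)=(T_M\cdots T_{t+1}F)(0)$$
is nonnegative on $\mathcal P_t$. It gives the final answer which would result from holding $F$ at stage $t$.

**Lemma 3.2.** *If $H$ and $zH$ belong to $\mathcal P_t$, then $G_t(zH)\le2n^2W\,G_t(H)$.*

*Proof.* Put $g_t(j)=G_t(z^j/j!)$ and $Z_t=\sum_{s>t}\zeta_s\le2nW$. We show by downward induction that
$$g_t(j+1)\le Z_tg_t(j)\qquad(0\le j<D_t).$$
For $t=M$, the left side is zero. Let $0\le j<D_{t-1}$, so that $j\le D_t$ and $N_t-j\ge1$. By (3.3),
$$g_{t-1}(j+1)=(N_t-j-1)g_t(j+1)+\zeta_tg_t(j).$$
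If $j<D_t$, the induction hypothesis applies to the first term. Otherwise $j+1=N_t$, and that term vanishes. In both cases,
$$g_{t-1}(j+1)\le(Z_t+\zeta_t)(N_t-j)g_t(j)\le Z_{t-1}g_{t-1}(j).$$
Hence $G_t(z^{j+1})\le(j+1)Z_tG_t(z^j)$, and $j+1\le n$. □

### 3.3 Merging roots

Let $\mathcal R$ be the set of polynomials
$$F(z)=cz^a\prod_i(1+\lambda_iz),\qquad c>0,\quad\lambda_i>0,$$
and write $\Lambda(F)=(a+1)\sum_i\lambda_i$. The first assertion below is a case of Laguerre's theorem on polar derivatives.

**Lemma 3.3.** *Let $F\in\mathcal R\cap\mathcal P_{t-1}$ and suppose that $T_tF\ne0$. Then $T_tF\in\mathcal R$, and $\Lambda(T_tF)\le\Lambda(F)+nW$.*

*Proof.* Dropping the subscript $t$, we have
$$\frac{TF}{F}=N-\deg F+\frac{a\zeta}{z}+\sum_i\frac{1+\zeta\lambda_i}{1+\lambda_iz}.\tag{3.4}$$
In the upper half-plane, every nonconstant term has negative imaginary part. So $TF$ has only real roots, and none is positive because its coefficients are nonnegative.

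Write $F=cz^a(1+Sz+S'z^2+\cdots)$, where $S=\sum_i\lambda_i$ and $2S'\le S^2$. We read off the two lowest coefficients of $TF$.

- If $\zeta=0$, then $a<N$. The exponent $a$ is unchanged, and $S$ is multiplied by $(N-a-1)/(N-a)$.
- If $\zeta>0$ and $a=0$, then $S$ becomes $\{(N-1)S+2\zeta S'\}/(N+\zeta S)\le S$.
- If $\zeta>0$ and $a\ge1$, then $a$ drops by one, and $\Lambda$ becomes $(a+1)S+(N-a)/\zeta\le\Lambda(F)+nW$. □

**Lemma 3.4.** *Let $K\ge2$ be even, and let $\lambda_1\le\dots\le\lambda_K$ lie in $[x,3x/2]$ for some $x>0$. There are $\lambda_1',\dots,\lambda_K'$ in the same interval, two of them equal, such that*
$$\prod_i(1+\lambda_i'z)=\prod_i(1+\lambda_iz)+\eta z^K,\qquad0\le\eta\le2^{-K}\prod_i\lambda_i.$$

*Proof.* If two of the $\lambda_i$ coincide, take $\eta=0$. Otherwise, put $\chi(y)=\prod_i(y-\lambda_i)$. This polynomial is negative inside each of the $K/2$ disjoint intervals $[\lambda_{2i-1},\lambda_{2i}]$. Let $\eta$ be the least of the maxima of $-\chi$ over these intervals.

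Then $\chi+\eta$ has two roots in each interval, counted with multiplicity, and a double root in an interval attaining the minimum. Let the $\lambda_i'$ be these roots. Substituting $y=-1/z$ and multiplying by $z^K$ gives the identity. Finally, $\eta\le(x/2)^K\le2^{-K}\prod_i\lambda_i$. □

Only the top coefficient changes, and its relative change is at most $2^{-K}$. Coefficientwise relative bounds survive multiplication by any polynomial with nonnegative coefficients, so the lemma can be applied to a factor of a much larger polynomial.

We use the following standard fact (Basu et al., 2006). The real roots of an integer polynomial, and the real solutions of a zero-dimensional system of two integer polynomials in two variables, can be isolated, ordered and compared with rationals in time polynomial in the degrees and bit lengths. In Lemma 3.4, $\eta$ is the least nonnegative zero of the discriminant of $\chi+\eta$. For rational $\lambda_i$, the $\lambda_i'$ can therefore be rounded down to any binary precision in polynomial time.

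**Proposition 3.1.** *A $b$-bit approximation of the permanent of an $m\times n$ step matrix with bound $W$ can be computed deterministically, from the triples $(\tau_i,u_i,v_i)$, in $n(b+\log(nW))^{O(1)}$ bit operations.*

*Proof.* The prefactor in (3.2) takes $O(n)$ floating point operations, so it suffices to approximate $G_0(z^{D_0})$. Let $K$ be the least even integer above $C_0(b+\log_2(nW))$, where $C_0$ is a large constant. We store
$$F(z)=cz^a\prod_{(\lambda,h)}(1+\lambda z)^{2^h}$$
as $c$, $a$ and a list of pairs $(\lambda,h)$, with repetitions allowed. The number $c$ has $K$ significant bits, and each $\lambda$ is a positive multiple of $2^{-K}$. The list is *reduced* if no $K$ pairs have both the same $h$ and their $\lambda$ in the same bin $[(3/2)^i,(3/2)^{i+1})$, $i\in\mathbb Z$.

Start from $z^{D_0}$. Stage $t$ has three steps.

1. *Differentiate.* Use (3.4) to compute the polynomial
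$$R(z)=z\,\frac{T_tF}{F}\prod_{(\lambda,h)}(1+\lambda z),$$
whose degree exceeds the length of the list by at most one. Return zero if $R=0$. Otherwise,
$$T_tF=cz^{a-1}R(z)\prod_{(\lambda,h)}(1+\lambda z)^{2^h-1}.$$
By Lemma 3.3, $R=c'z^{a'}\prod(1+\lambda'z)$ with all $\lambda'>0$. Update $c$ and $a$, replace each $(\lambda,h)$ by $(\lambda,0),\dots,(\lambda,h-1)$, and add the pairs $(\lambda',0)$.

2. *Round.* Round $c$ to $K$ significant bits. Round each new $\lambda'$ down to a multiple of $2^{-K}$, discarding it if it becomes zero.

3. *Merge.* While the list is not reduced, apply Lemma 3.4 to $K$ pairs with a common $h$ and a common bin. Replace two equal pairs $(\lambda',h)$ by one pair $(\lambda',h+1)$, and round the new values as in step 2.

After stage $M$, return $F(0)$.

*Running time.* Rounding increases neither $\deg F$ nor $\Lambda(F)$, and the replacement in Lemma 3.4 preserves both. Hence $F\in\mathcal R\cap\mathcal P_t$ during stage $t$, and Lemma 3.3 gives $\Lambda(F)\le2n^2W$. All stored $\lambda$ thus lie in $[2^{-K},2n^2W]$, which meets $O(K)$ bins. Also $h\le\log_2n\le K$.

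A reduced list therefore has $O(K^3)$ pairs, and there are $O(K^4)$ pairs after step 1. Each merge shortens the list, so a stage has $O(K^4)$ merges. Every computation involves polynomials of degree and bit length $K^{O(1)}$. The total cost is $nK^{O(1)}$.

*Error.* Step 1 is exact, since $G_t(T_tF)=G_{t-1}(F)$. Suppose that one linear factor of $F=(1+\lambda z)H$ is rounded, giving $\bar F=(1+\bar\lambda z)H$. By Lemma 3.2,
$$0\le G_t(F)-G_t(\bar F)\le2^{-K}G_t(zH)\le2n^2W2^{-K}G_t(\bar F).$$
One round of rounding affects at most $n$ linear factors, counted with multiplicity. The replacement in Lemma 3.4, at level $h$, multiplies each coefficient of $F$ by a number between $1$ and $(1+2^{-K})^{2^h}\le\exp(n2^{-K})$. The same then holds for $G_t(F)$.

Consequently, step 2 and each merge multiply $G_t(F)$ by $\exp\{O(n^3W2^{-K})\}$. There are $O(nK^4)$ such operations. The output is therefore
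$$G_0(z^{D_0})\exp\{O(n^4WK^42^{-K})\},$$
which is accurate enough when $C_0$ is large. As all errors are multiplicative, a zero permanent is returned exactly. □

### 3.4 Blocks and interior rows

In bioassay, many observations share a few thresholds. The cost then depends on $n$ only through its logarithm.

**Proposition 3.2.** *A $b$-bit approximation of the permanent of a one-sided matrix can be computed deterministically, from a description with $k$ blocks, in $(k+b+\log n)^{O(1)}$ bit operations.*

*Proof.* See the Supplementary Material. □

An interior row is a difference of two one-sided rows, but the resulting subtraction could lose almost all significant digits. The next result shows that this can be avoided. A *one-sided extension* of $A$ is obtained by prolonging each interior row either to the first or to the last column.

**Proposition 3.3.** *Let $A$ be an $n\times n$ interval matrix with $e$ interior rows and positive permanent. Some one-sided extension $A'$ satisfies*
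$$\operatorname{perm}(A')\le n^{e(e+5)}\operatorname{perm}(A).$$

*Proof.* See the Supplementary Material. □

We can now prove the main result.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $A$ be an $m\times n$ interval matrix with $e$ interior rows, and let $b\ge1$. A $b$-bit approximation of $\operatorname{perm}(A)$ can be computed deterministically*

*(a) in $O\big(2^e\,n\,(b+e+\log n)^C\big)$ bit operations, from the endpoints of the rows;*

*(b) in $O\big(2^e\,(k+b+e+\log n)^C\big)$ bit operations, from a description with $k$ blocks.*

*This covers every complete block rectangular matrix, with $e$ given by (3.1). For matching matrices of binary responses, $e=0$.*

*Proof.* We may take $A$ square. Put $Q=n^{e(e+5)}$ and $b'=b+e+\lceil\log_2Q\rceil+6$. Use Proposition 3.1 for (a), or Proposition 3.2 for (b), to approximate the permanents of all $2^e$ one-sided extensions to $b'$ bits. Let $A^*$ have the smallest approximation $U$, and write $P=\operatorname{perm}(A^*)$. If $U=0$, return zero. By Proposition 3.3,
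$$\operatorname{perm}(A)>0\quad\Longrightarrow\quad P\le2Q\operatorname{perm}(A).$$

Each interior row of $A$ equals its extension in $A^*$ minus the added part, and both of these are one-sided. The permanent is linear in each row. So $\operatorname{perm}(A)$ is a signed sum of $2^e$ permanents of one-sided matrices, all with the same blocks and all entrywise at most $A^*$.

Approximate each term to $b'$ bits, and add them in fixed point arithmetic with unit between $2^{-b'-2}U$ and $2^{-b'-1}U$. The sum $Y$ satisfies
$$|Y-\operatorname{perm}(A)|\le2^{e+1-b'}P\le2^{-b-5}P/Q.$$
If $\operatorname{perm}(A)=0$, then $Y\le U/(8Q)$. Otherwise $Y\ge P/(4Q)>U/(8Q)$, and the relative error of $Y$ is at most $2^{-b-4}$. We return zero in the first case and $Y$ in the second. In all, we have made $2^{e+1}$ calls at precision $b'=b+O(1+e^2\log n)$. □

**Remark.** The permanent is an integer no larger than $n!$. Taking $b=\lceil\log_2n!\rceil+2$ and rounding gives its exact value, in polynomial time whenever $e=O(\log n)$. Thus Theorem 3.1 contains Christensen's theorem for binary responses. By the same argument and the hardness result of Liu and Meng (2026), the factor $2^e$ cannot be replaced by a polynomial unless $\mathrm{FP}=\#\mathrm P$.

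**Remark.** For fixed $b$ and $e$, part (a) is optimal up to logarithmic factors. The matrix with rows $[1,i]$, $i=1,\dots,n$, has permanent one. Shortening any row with $i\ge2$ makes the permanent zero, so a deterministic algorithm must read at least $n-1$ rows.

## 4 Misclassified responses

The weights in Proposition 3.1 allow for imperfect tests. Suppose that the responses are independent given $x$. Let the observed $y_i$ have conditional probability $u_i/W$ if $x_i\le t_i$, and $v_i/W$ otherwise, for known integers $0\le u_i,v_i\le W$. The error rates may differ between observations. Let $A(x)$ be the step matrix with these levels and with $\tau_i=\#\{j:x_j\le t_i\}$.

**Proposition 4.1.** *The marginal likelihood is $\mathbb E[\operatorname{perm}A(x)]/(n!\,W^n)$. Given $\tau_1,\dots,\tau_n$, the weight $\operatorname{perm}A(x)$ can be approximated to $b$ bits in $n(b+\log(nW))^{O(1)}$ bit operations.*

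*Proof.* Average the conditional likelihood over all permutations of $x$. By exchangeability, this leaves its expectation unchanged, and the average is $\operatorname{perm}A(x)/(n!\,W^n)$. Now apply Proposition 3.1. □

## 5 Discussion

Our results are worst-case complexity bounds, and we report no experiments. We have not optimised the exponent $C$, and the quadratic recursion may well be faster at moderate sample sizes. The gain concerns precisions much smaller than $n$: we claim no speed-up when every digit of the permanent is required.

The bounds describe the cost of one weight. They say nothing about the number of prior samples needed. In part (b), they also exclude the cost of simulating the number of latent variables in each block.

Two questions remain. The first is whether the two parts of Theorem 3.1 can be combined into a bound $k(b+\log n)^{O(1)}$ for one-sided matrices. This would follow if a long run of operators in (3.2) could be applied to a reduced list at once. The second is whether a near-linear algorithm exists at fixed precision when a positive fraction of the rows are interior.

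## Supplementary Material

### S.1 Proof of Proposition 3.2

Throughout, $|I|$ is the number of points in an integer interval $I$, and the constants in $O(\cdot)$ are absolute.

**Step 1: a chain sum.** Take $A$ square. Let $\beta_t$ rows consist of the first $t$ blocks, for $1\le t\le k$. Let $\gamma_t$ rows consist of the last $k-t$ blocks, for $1\le t<k$, and put $\gamma_k=0$ and $p=\sum_t\beta_t$. Write $(x)_r=x!/(x-r)!$ if $x\ge r$, and $(x)_r=0$ otherwise.

Suppose that the $p$ rows of the first kind use $j_t$ columns of the first $t$ blocks. Choose these columns, and then place the rows of each kind in order of increasing length. With $j_0=0$, this gives
$$Z:=\operatorname{perm}(A)=\sum_{j_1,\dots,j_k}\prod_{t=1}^k\psi_t(j_t-j_{t-1})\,\phi_t(j_t),\tag{S.1}$$
where
$$\psi_t(d)=\binom{\alpha_t}{d},\qquad\phi_t(j)=\Big(j-\sum_{s<t}\beta_s\Big)_{\beta_t}\Big(j+\sum_{s\le t}(\gamma_s-\alpha_s)\Big)_{\gamma_t}.$$
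We restrict each $\phi_t$ to $0\le j\le p$, and $\phi_k$ to $j=p$.

All the factors are log-concave and supported on intervals. On its support, $\phi_t$ is a product of terms $j-\rho$, with every $\rho$ to the left of the support. Propagating the interval of attainable values of $j_t$ decides whether $Z=0$. Assume that $Z>0$.

**Step 2: exponential tilting.** For $\theta\in\mathbb R^k$, put $\theta_{k+1}=0$ and
$$\Phi(\theta)=\sum_t\max_d\{\log\psi_t(d)-\theta_td\}+\sum_t\max_j\{\log\phi_t(j)+(\theta_t-\theta_{t+1})j\}.$$
Interpolate the logarithm of each factor linearly between integers. By linear programming duality, $\min\Phi$ is the maximum, over real $x_1,\dots,x_k$, of the interpolated logarithm of the summand in (S.1).

This maximum is attained at integers. Indeed, set $j_t=\lfloor x_t+V\rfloor$ for a single $V$ uniform on $[0,1)$. Each $j_t$ and each $j_t-j_{t-1}$ then takes one of the two integers adjacent to its real counterpart, with the correct mean. The objective is therefore preserved in expectation. Hence $\min\Phi\le\log Z$.

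Minimising $\Phi$ is a linear programme in $3k$ variables. Its coefficients are integers of size at most $n$, and its right-hand sides are $O(n\log n)$. By Cramer's rule, some minimiser has norm $n^{O(k)}$. We can evaluate $\Phi$ to any precision in polynomial time, using Stirling's series and bisection on the first differences of each concave sequence.

A convex function with such an evaluation oracle can be minimised over a box, to a given additive error, in time polynomial in the dimension and the bit lengths (Grötschel et al., 1988, Theorem 4.3.13). We thus find a rational $\theta$ with $\Phi(\theta)\le\log Z+1$.

Tilt each factor as in $\Phi$ and divide it by its maximum, obtaining $\hat\psi_t,\hat\phi_t$ with values in $[0,1]$. The tilts cancel in (S.1). So $Z=\exp\{\Phi(\theta)\}\hat Z$, where the new chain sum satisfies $\hat Z\ge1/3$. It suffices to find $\hat Z$ to additive error $2^{-b-4}$.

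Each $\hat\psi_t$ is a binomial mass function multiplied by at most $n+1$. Let $\sigma_t^2$ be its variance, and put $s_t=\max\{1,\sigma_t\}$. Translate the $j_t$ by integers so that each of these binomials has mean in $[-1,1]$, and all the $\hat\phi_t$ are supported in $[-n,n]$. Define
$$f_0=\mathbb 1_{\{0\}},\qquad f_t=\hat\phi_t\cdot(\hat\psi_t*f_{t-1}).$$
Then $0\le f_t\le(n+1)^t$, and $\hat Z$ is the single nonzero value of $f_k$.

Let $\Sigma$ consist of $0$ and, for each $t$, the endpoints of the support of $\hat\phi_t$ and one integer at which $\hat\phi_t\ge1/2$. Let $L\ge3$ be a precision parameter.

**Step 3: the factors are locally polynomial.** We first claim that $\hat\phi_t$ is within $3\cdot2^{-L}$ of a polynomial of degree $L$ on every interval $I$ with $\operatorname{dist}(I,\Sigma)\ge200|I|$.

We may assume that $I$ lies in the support. Fix $x\in I$, and let $r$ be the largest even integer at most $\operatorname{dist}(I,\Sigma)/2$, so that $r\ge80|I|$. Extend $\hat\phi_t$ by its formula, and write
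$$\ell=\log\hat\phi_t,\qquad H=-\ell(x)\ge0,\qquad S=-\ell''(x)=\sum_\rho(x-\rho)^{-2}.$$
For real $|y|\le r$, we have $|y|\le(x-\rho)/2$ for every $\rho$. Hence
$$\ell''(x+y)\le-4S/9,\qquad\ell(x+y)\ge-H+\ell'(x)y-Sy^2.$$

Move from $x$ towards the chosen point at which $\hat\phi_t\ge1/2$. At distance $r$, concavity gives $\ell\ge-H-1$, while at distance $r/2$ we have $\ell\le0$. The second difference at these three points yields $Sr^2\le9(2H+1)$. Since $\ell(x\pm r)\le0$, we also obtain $|\ell'(x)|r\le H+Sr^2\le19H+9$.

For complex $|y|\le r/40$, the inequality $\log|1+v|\le\operatorname{Re}v+|v|^2/2$ now gives
$$\log|\hat\phi_t(x+y)|\le-H+|\ell'(x)||y|+S|y|^2/2\le1.$$
This disc has radius at least $2|I|$, so Cauchy's estimate for the Taylor series proves the claim.

Next consider $\hat\psi_t$. The binomial characteristic function has modulus at most $\exp(-2\sigma_t^2\omega^2/\pi^2)$ for $|\omega|\le\pi$. Fourier inversion therefore extends $\hat\psi_t$ to an entire function bounded by $140(n+1)$ on the strip $|\operatorname{Im}z|\le2\sigma_t$. On any interval with $|I|\le s_t$, it follows that $\hat\psi_t$ is within $140(n+1)2^{-L}$ of a polynomial of degree $L$. Finally, Bernstein's inequality gives a constant $C_1$ such that
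$$\sum_{|d|>C_1Ls_t}\hat\psi_t(d)\le(n+1)2^{-L}.\tag{S.2}$$

**Step 4: the partial sums are locally polynomial.** Put $K_t=200+C_1Lt$. We show that, on every interval with $\operatorname{dist}(I,\Sigma)\ge K_t|I|$, the function $f_t$ is within $\delta_t$ of a polynomial of degree at most $(t+1)L$, where
$$\delta_0=0,\qquad\delta_t\le2(n+1)\delta_{t-1}+O\big((n+1)^{t+1}2^{-L}\big).$$
The case $t=0$ is clear. Put $g=\hat\psi_t*f_{t-1}$.

If $|I|\le s_t$, approximate each translate of $\hat\psi_t$ as in Step 3. This gives a polynomial of degree $L$ within $140(n+1)^{t+1}2^{-L}$ of $g$.

If $|I|>s_t$, discard the terms of $g$ covered by (S.2). Every remaining shift satisfies $\operatorname{dist}(I-d,\Sigma)\ge K_{t-1}|I|$. By induction, $g$ is within $(n+1)\delta_{t-1}+(n+1)^t2^{-L}$ of a polynomial of degree at most $tL$.

In either case, multiplying by the approximation of $\hat\phi_t$ from Step 3 proves the assertion. In particular, $\delta_t\le n^{O(k)}2^{-L}$.

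**Step 5: the algorithm.** Put $D=(k+1)L$. Repeated bisection divides $[-n,n]$ into $O(kK_k\log n)$ cells, each of which is a singleton or satisfies $\operatorname{dist}(I,\Sigma)\ge K_k|I|$. On cells of length below $4(D+1)^3$, we store every value. On longer cells, we interpolate at the $D+1$ Chebyshev nodes, rounded to neighbouring integers.

This interpolation is stable. The Chebyshev nodes have Lebesgue constant at most $D+1$. Markov's inequality gives $\|P'\|\le2D^2\|P\|/\text{length}$ for polynomials of degree at most $D$ (Rivlin, 1990). Together these show that $\|P\|$ is at most $2(D+1)$ times the largest value of $|P|$ at the rounded nodes. The rounded nodes are thus distinct, and interpolation enlarges errors by a factor $O(D)$.

Represent $\hat\psi_t$ in the same way, on $O(L)$ intervals of at most $s_t$ points covering $|d|\le C_1Ls_t$, and by zero elsewhere. Given the representation of $f_{t-1}$, evaluate its convolution with that of $\hat\psi_t$ at each required node. Each evaluation is a sum of polynomials over polynomially many integer intervals, which the formulas for power sums give exactly. Multiply by $\hat\phi_t$ and round to $L$ binary places.

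The uniform errors $E_t$ satisfy
$$E_t\le O(nD)E_{t-1}+D^2n^{O(k)}2^{-L},$$
so $E_k\le(nD)^{O(k)}2^{-L}$. Taking $L$ to be a large constant multiple of $b+k\log(nb)$ gives $E_k\le2^{-b-4}$. All degrees, bit lengths and numbers of cells are polynomial in $k$, $b$ and $\log n$. □

### S.2 Proof of Proposition 3.3

Fix an interior row $I$, and call the other $n-1$ rows *active*. At most $e-1$ of them are interior. Let $h_j$ count the matchings of the active rows onto all columns except $j$. Then $\operatorname{perm}(A)=\sum_{j\in I}h_j$. We shall prove that
$$\min\{h_x,h_y\}\le2n^{2e+1}h_j\qquad\text{whenever }x<j<y\text{ and }h_j>0.\tag{S.3}$$
The proof switches along alternating paths, in the manner of Jerrum and Sinclair (1989). Fix a matching $\nu$ counted by $h_j$.

**Step 1: freeing column $j$.** Suppose that all active rows but one are matched, leaving two free columns $c<c'$ with $c\le j\le c'$. We claim that moving at most $e$ rows makes the free columns $j$ and one of $c,c'$.

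If $j$ is already free, there is nothing to do. Otherwise, consider the row occupying $j$. If it contains $c$ or $c'$, move it there and stop. If not, it lies strictly between $c$ and $c'$, and is therefore interior. Move it to its column under $\nu$, and repeat with the row it displaces.

Since $\nu$ is injective and avoids $j$, no column or row is visited twice. Every moved row except the last is interior, so at most $e$ rows move. The original matching is determined by the new one and the sequence of moved rows. There are at most $n^e$ such sequences.

**Step 2: switching two matchings.** Let $\mu_x$ and $\mu_y$ be counted by $h_x$ and $h_y$. Their union contains a path
$$x=c_0,\ i_1,\ c_1,\ \dots,\ i_s,\ c_s=y,\qquad\mu_y(i_r)=c_{r-1},\quad\mu_x(i_r)=c_r.$$
Let $t$ be the first index with $c_t\ge j$. The row $i_t$ contains $c_{t-1}$ and $c_t$, and hence $j$.

Remove $i_t$, and exchange the two matchings on the rows $i_1,\dots,i_{t-1}$. One of the resulting matchings, $\rho$, leaves $c_{t-1}$ and $c_t$ free. The other, $\rho'$, leaves $x$ and $y$ free. Apply Step 1 to both.

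In the first matching, put $i_t$ in the free column other than $j$. This gives a matching counted by $h_j$. In the second, put $i_t$ in column $j$. This gives a matching counted by $h_x$ or $h_y$.

The two outputs, the row $i_t$ and the two sequences of moves determine $\rho$ and $\rho'$. Following the alternating path from $x$ in $\rho\cup\rho'$ recovers $i_1,\dots,i_{t-1}$ and $c_{t-1}$, and $c_t$ is the other free column of $\rho$. So $\mu_x$ and $\mu_y$ are determined as well. Therefore
$$h_xh_y\le n^{2e+1}h_j(h_x+h_y),$$
which implies (S.3).

**Step 3: extending the rows.** Choose $j\in I$ with $h_j>0$. Apply (S.3) with $x$ maximising $h$ to the left of $I$, and $y$ maximising it to the right. On at least one side of $I$, every value of $h$ is at most $2n^{2e+1}\operatorname{perm}(A)$.

Prolonging $I$ to that end multiplies the permanent by at most $1+2n^{2e+2}\le n^{2e+4}$, and leaves $e-1$ interior rows. Repeating the argument gives a total factor of at most $\prod_{r=1}^en^{2r+4}=n^{e(e+5)}$. □
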